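# Integer gray levels rule out quadratic convergence of a predictor-corrector interior point method for image denoising

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pola and Sagastizábal solve total variation denoising problems with an infeasible predictor-corrector interior point method, and prove a quadratic rate under strict complementarity. We show that this rate does not extend to digital data. Take a $C^1$ image with an integer level line along which the gradient is somewhere oblique to the axes. Add uniform noise of fixed amplitude $\sigma\in\{4,4.5,5,\dots\}$ and round to integers. With probability tending to one as the resolution grows, strict complementarity fails for all values of the fidelity parameter above a constant. For continuous $N\times N$ images and a regularization weight at most proportional to the noise, the number of gray levels needed to restore it is of order $N^2$. We also find the rate that replaces the quadratic one. On every solvable monotone complementarity problem without a strictly complementary solution, the method with the longest predictor step converges linearly, with an explicit factor that depends only on the width of the neighbourhood.

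**Key-words:** predictor-corrector methods, strict complementarity, rate of convergence, total variation, quantization, minimum cuts

## 1 Introduction

An image $x^*$ with $m=N\times N$ pixels is observed through noisy data $z$. It is restored as the solution $\bar x$ of

$$\min_x\ \frac{\alpha}{2m}\|x-z\|^2+\frac1N\sum_{i\sim j}|x_i-x_j| ,\tag{1}$$

where $\alpha>0$ and the sum runs over the $r=2N(N-1)$ edges of the pixel grid $G$. Writing the last term as $\|Ax\|_1$ gives the quadratic program

$$\min\ \frac{\alpha}{2m}\|x-z\|^2+e^T(u+v),\qquad Ax-u+v=0,\quad u,v\ge0 .\tag{2}$$

Pola and Sagastizábal [10] solve (2) with an interior point method called (PCIP). Their Theorem 9 gives a Q-quadratic rate when there is a strictly complementary solution. For the real-valued uniform noise of [10], this hypothesis holds almost surely (see § 4). Images, however, are stored with integer gray levels. We therefore take

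$$z_i=\text{the integer nearest to }x_i^*+\eta_i,\tag{3}$$

with the $\eta_i$ independent and uniform on $[-\sigma,\sigma]$.

One might expect that noise makes degeneracy unlikely, or that a generic $\alpha$ removes it. Our main result, Theorem 12, refutes both expectations. Let $x^*$ sample a $C^1$ function that takes an integer value at an interior point where neither partial derivative vanishes. Fix $\sigma\ge4$ with $2\sigma$ an integer. Then, with probability tending to one, (2) has no strictly complementary solution for *any* $\alpha$ above a constant.

Theorem 5 locates the precision at which the hypothesis returns. For continuous images and $N/\alpha=O(\sigma)$, the noise has to span of the order of $N^2$ gray levels.

Theorem 4 gives the consequence for the algorithm. On any solvable monotone problem without strict complementarity, (PCIP) with the longest predictor step satisfies

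$$\frac{\mu_{k+1}}{\mu_k}\longrightarrow q(\nu):=\frac{1-\sqrt{\nu(2-\nu)}}{1+\sqrt{\nu(2-\nu)}} ,\tag{4}$$

where $\nu\in(0,0.1]$ defines the neighbourhood. The best value is $q(0.1)\approx0.393$, and widening the neighbourhood makes it worse.

After an example of Ye and Anstreicher [12], Monteiro and Wright [7] proved that methods of this kind cannot converge superlinearly without strict complementarity. Their bound on the linear rate, for a narrow neighbourhood, depends on the number of degenerate indices, whereas (4) is exact and independent of the problem. Hypotheses of strict complementarity type are still used for total variation solvers, see for example [5]. We know of no earlier proof that they typically fail for (2).

Section 2 recalls the algorithm and describes degeneracy by minimum cuts. We prove (4) in § 3. Section 4 counts gray levels, and § 5 treats smooth images.

Operations on vectors are componentwise, and $e$ is the vector of ones. For a set $S$ of pixels, $\operatorname{per}(S)$ is the number of edges leaving $S$, and $\phi(S)=\sum_{i\in S}\phi_i$. The function $\operatorname{per}$ is submodular, and $\operatorname{per}(S)\ge4\sqrt{|S|}$ if $S$ avoids the border of $G$. We write
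$$\lambda=N/\alpha$$
for the regularization weight.

## 2 The algorithm and its degenerate instances

The general problem in [10] is
$$ys=0,\qquad Qy+Rs=h,\qquad y,s\ge0 .\tag{LCP}$$
It is monotone: $\xi^T\zeta\ge0$ on the subspace $\mathcal L=\{(\xi,\zeta):Q\xi+R\zeta=0\}$. The set of solutions with $y+s>0$ is denoted by $\mathcal S^0$.

Given a positive start $(y^0,s^0,\mu_0)$, put $b=(h-Qy^0-Rs^0)/\mu_0$. The neighbourhood $\mathcal N_\nu^b$ consists of the positive triplets with
$$Qy+Rs=h-\mu b,\qquad \nu e\le ys/\mu\le e/\nu,\qquad \mu\le\mu_0 .$$
The start is assumed to lie in $\mathcal N_\nu^b$. We omit the stopping test.

**One iteration of (PCIP)**

- *Correction.* Solve $sd_y+yd_s=\mu e-ys$, $Qd_y+Rd_s=0$. Move with stepsize
$$\theta^c=\min\Big\{1,\frac{(1-\nu)\mu}{2\|d_yd_s\|_\infty}\Big\}.$$
- *Prediction.* At the new point solve $sd_y+yd_s=-ys$, $Qd_y+Rd_s=\mu b$. Move with a stepsize $\theta^a\in(0,1)$ and multiply $\mu$ by $1-\theta^a$, staying in $\mathcal N_\nu^b$.

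The *longest step* is the largest such $\theta^a$. This is Step 3' of [10].

We return to denoising. The solution of (1) is characterized by a *multiplier* $p_{ij}=-p_{ji}\in[-1,1]$ such that

$$z_i-\bar x_i=\lambda\sum_{j\sim i}p_{ij},\qquad p_{ij}=1\ \text{ if }\bar x_i>\bar x_j .\tag{5}$$

Eliminating the free variables from the optimality conditions of (2) gives a monotone (LCP). Its complementary pairs on the edge $ij$ are $(u_{ij},1-p_{ij})$ and $(v_{ij},1+p_{ij})$. Hence $\mathcal S^0\ne\emptyset$ exactly when some multiplier has $|p_{ij}|<1$ on every edge with $\bar x_i=\bar x_j$.

Call $S$ *optimal at level $t$* if it minimizes
$$E_t(S)=\lambda\operatorname{per}(S)-\sum_{i\in S}(z_i-t).$$
Call an ordered pair of neighbours $(i,j)$ *degenerate* if $\bar x_i=\bar x_j$ and some set optimal at that level contains $i$ but not $j$. The next lemma combines the level set description of (1), see [3], with the structure of minimum cuts [9].

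**Lemma 1** *The following holds:*

*(i) The smallest and the largest optimal sets at level $t$ are $\{\bar x>t\}$ and $\{\bar x\ge t\}$.*

*(ii) $\mathcal S^0=\emptyset$ if and only if there is a degenerate pair.*

**Proof.** For any multiplier, (5) gives
$$E_t(S)=\sum_{i\in S}(t-\bar x_i)+\lambda\sum_{i\in S,\ j\notin S,\ i\sim j}(1-p_{ij}).$$
So $S$ is optimal exactly when $\{\bar x>t\}\subseteq S\subseteq\{\bar x\ge t\}$ and $p=1$ on all arcs leaving $S$. This proves (i).

The multipliers form a convex set. Thus $\mathcal S^0=\emptyset$ exactly when some pair with $\bar x_i=\bar x_j=:t$ has $p_{ij}=1$ for every multiplier. A degenerate pair has this property.

Conversely, take a pair with this property and fix $p$. Let $U$ be the set reached from $i$ along arcs inside $\{\bar x=t\}$ on which $p<1$. If $j\in U$, a small circulation decreases $p_{ij}$, which is impossible. So the optimal set $\{\bar x>t\}\cup U$ contains $i$ but not $j$. □

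## 3 Asymptotic rate of convergence

In this section (LCP) is solvable and $\mathcal S^0=\emptyset$. Constants may depend on the problem, on $\nu$ and on the start.

Choose a solution with the largest number of positive components. After exchanging $y_i$ and $s_i$ for some indices, it has the form $(y^*,0)$. Let $B$ be the support of $y^*$, and let $J\neq\emptyset$ be its complement.

Put $w=ys/\mu$, and write either direction as $(d_y,d_s)=(ya,s\hat a)$. Let $\tilde w$ and $w^+$ be the values of $w$ after correction and after prediction. For the corrector, with $\theta=\theta^c$ and $\pi=wa\hat a$,

$$a+\hat a=w^{-1}-e,\qquad \tilde w=w(e+\theta a)(e+\theta\hat a)=(1-\theta)w+\theta e+\theta^2\pi .\tag{6}$$

For the predictor, with $\chi=(\theta^a)^2/(1-\theta^a)$,

$$a+\hat a=-e,\qquad w^+=\tilde w\,(e+\chi a\hat a).\tag{7}$$

Estimates like the following go back to [7]. We prove the form that we need.

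**Lemma 2** *The following holds:*

*(i) Both directions have $a,\hat a=O(1)$. Moreover $\theta^c\ge\theta_0>0$, and $\tilde w$ stays inside $(\nu,1/\nu)$, bounded away from both ends. With the longest step, $\mu_k\to0$.*

*(ii) If $\mu_k\to0$, the components of $y_J$ and $s_J$ have exact order $\sqrt\mu$. For either direction and each fixed real $\tau$,*
$$\sum_{i\in J}w_i(a_i-\tau)(\hat a_i-\tau)\ge-o(1),\tag{8}$$
*where $w$ is taken at the point where the direction is computed.*

*(iii) If $\mu_k\to0$, then $\sum_{i\in B}\pi_i\to0$ for the corrector, and $a_B\to0$ for the predictor.*

**Proof.** Put $\omega=\mu/\mu_0$. The vector $(y-(1-\omega)y^*-\omega y^0,\ s-\omega s^0)$ lies in $\mathcal L$. Monotonicity gives

$$(1-\omega)\,s^Ty^*+\omega\,(s^Ty^0+y^Ts^0)=O(\mu).\tag{9}$$

Thus $y$ and $s$ are bounded, and so are $\mu/y$ and $\mu/s$.

If $(ya,s\hat a)\in\mathcal L$, then $\sum w_i(a_i^2+\hat a_i^2)\le\sum w_i(a_i+\hat a_i)^2$. This bounds the corrector. It also bounds the predictor, which is within $O(\mu)$ of $\mathcal L$. Hence $\theta^c\ge\theta_0$.

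Since $\theta\|\pi\|_\infty\le(1-\nu)/2$, (6) keeps $\tilde w$ at distance at least $\theta_0(1-\nu)/2$ from both ends. By (7), the longest step is then bounded below. This proves (i).

For (ii) and (iii) we use an elementary fact: the distance from a vector to the kernel of a fixed linear map is at most a constant times the norm of its image.

By (9), $s_B=O(\mu)$. Therefore $(y_J,s_J)$, and the $J$-parts of both directions, are within $O(\mu)$ of the monotone subspace
$$\mathcal L_J=\{(\xi_J,\zeta_J):(\xi,\zeta)\in\mathcal L,\ \zeta_B=0\}.$$
Suppose $\|(y_J,s_J)\|/\sqrt\mu$ were unbounded. A normalized limit would be a nonzero, nonnegative, complementary element of $\mathcal L_J$. Adding a small multiple of the corresponding $(\xi,\zeta)$ to $(y^*,0)$ would give a solution with more positive components. So $y_J,s_J=O(\sqrt\mu)$, and $w\ge\nu e$ gives the reverse bound. Monotonicity of $\mathcal L_J$, applied to $(d_y-\tau y,\,d_s-\tau s)_J$, now gives (8) with error $O(\sqrt\mu)$.

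For (iii), let $\mathcal L_0=\{\xi:(\xi,0)\in\mathcal L,\ \xi_J=0\}$. By monotonicity, $\mathcal L_0$ is orthogonal to the second component of every element of $\mathcal L$. By (ii), $d_y$ is within $O(\sqrt\mu)$ of $\mathcal L_0$.

Take $\zeta=d_s$ for the corrector, and $\zeta=s+d_s=-sa$ for the predictor. In both cases $\zeta$ is such a second component, and $\zeta_B=O(\mu)$. Hence $(d_y)_B^T\zeta_B=O(\mu^{3/2})$. After division by $\mu$, the left side is $\sum_B\pi_i$ in the first case and $-\sum_Bw_ia_i^2$ in the second. □

**Analysis of the Predictor step.** Suppose $\mu_k\to0$. With $\tau=-1/2$, (8) shows that $a_i,\hat a_i\to-1/2$ on $J$. By (7), $\chi$ is bounded, and

$$w_J^+=(1+\chi/4)\,\tilde w_J+o(1),\qquad w_B^+=\tilde w_B+o(1).\tag{10}$$

For large $k$, the components in $B$ thus stay strictly inside the neighbourhood, while those in $J$ increase with $\chi$. The longest step therefore ends with $\max_Jw^+_i=1/\nu$.

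**Analysis of the Corrector step.** The corrector equalizes the components in $J$.

**Lemma 3** *With the longest step, $w_B\to e$, $\pi_B\to0$ and $w_J\to e/\nu$.*

**Proof.** By (6) and (10),
$$\|w_B^+-e\|_\infty\le(1-\theta)\|w_B-e\|_\infty+\theta(1-\nu)/2+o(1).$$
So eventually $w_B\ge e/2$. Then $\pi_i\le(w_i-1)^2/(4w_i)\le|w_i-1|/4$ on $B$. Lemma 2(iii) gives $\|\pi_B\|_1\le\frac12\|w_B-e\|_1+o(1)$. It follows that
$$\|w_B^+-e\|_1\le(1-\theta_0/2)\|w_B-e\|_1+o(1),$$
which proves the first two limits.

For $J$, put $\tau=-(1-\nu)/2$ and $g=1+\theta\tau\in[1/2,1]$. Define
$$\Psi=\sum_{i\in J}(1-\nu w_i)\ge0 .$$
The arithmetic-geometric mean inequality in (6) gives
$$\sqrt{\tilde w_i}\le(1-\theta/2)\sqrt{w_i}+\frac{\theta}{2\sqrt{w_i}} .$$
The right side is convex in $\sqrt{w_i}$, and on $[\nu,1/\nu]$ it is largest at $w_i=1/\nu$. Hence $\tilde w_i\le g^2/\nu$.

Next write $1+\theta a_i=g+\theta(a_i-\tau)$, and likewise for $\hat a_i$. Since $a_i+\hat a_i-2\tau=1/w_i-\nu$, (6) and (8) give
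$$\sum_J\tilde w_i\ge g^2\sum_Jw_i+\theta g\Psi-o(1).$$
The longest step yields
$$\nu w_i^+=\frac{\tilde w_i}{\max_J\tilde w}+o(1)\ge\frac{\nu\tilde w_i}{g^2}-o(1),\qquad i\in J .$$
Summing, $\Psi^+\le(1-\nu\theta_0)\Psi+o(1)$. So $\Psi\to0$. □

**Theorem 4** *Let the monotone (LCP) be solvable, with $\mathcal S^0=\emptyset$. Let $\nu\in(0,0.1]$, and start (PCIP) anywhere in $\mathcal N_\nu^b$.*

*(i) For any predictor stepsizes that keep the iterates in $\mathcal N^b_\nu$, $\ \liminf\mu_{k+1}/\mu_k\ge\nu^2/4$.*

*(ii) With the longest step, $\mu_{k+1}/\mu_k\to q(\nu)$.*

**Proof.** Put $q_k=\mu_{k+1}/\mu_k$, so that $1+\chi/4=(1+q_k)^2/(4q_k)$. If $\mu_k\not\to0$, then $q_k\to1$. Otherwise (10) gives $1+\chi/4\le\nu^{-2}+o(1)$, and (i) follows.

For (ii), Lemma 3 and (8) show that the corrector has $a_i,\hat a_i\to-(1-\nu)/2$ on $J$. Hence
$$\|\pi\|_\infty\to\frac{(1-\nu)^2}{4\nu},\qquad\theta^c\to\frac{2\nu}{1-\nu},\qquad\tilde w_J\to\frac{(1-\nu)^2}{\nu}\,e .$$
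By (10), $4q_k/(1+q_k)^2\to(1-\nu)^2$, which is (4). □

## 4 The number of gray levels

Refining the gray scale amounts to multiplying $x^*$, $\sigma$ and $\lambda$ by a common factor. The first part of the next theorem adapts the isolation argument of [8].

**Theorem 5** *Let $z$ be given by (3), with $\sigma\ge4$.*

*(i) For every $x^*$ and every fixed $\alpha$, $\ \mathbb P(\mathcal S^0=\emptyset)\le r/\sigma$.*

*(ii) Let $d\ge3$. Suppose $G$ contains $n$ disjoint squares of side $2d$ that avoid its border, on each of which $x^*$ varies by at most $\sigma/4$. With probability at least $1-\exp(-n\,8^{-3d^2}/(16\sigma))$, we have $\mathcal S^0=\emptyset$ for all $\lambda<d\sigma/48$.*

*In particular, let $x^*$ sample $\sigma f$ for a fixed continuous $f$, and let $\lambda=O(\sigma)$. As $N\to\infty$, $\mathbb P(\mathcal S^0\ne\emptyset)$ tends to $0$ if $\sigma/N^2\to0$, and to $1$ if $\sigma/N^2\to\infty$.*

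**Proof.** Let $(i,j)$ be degenerate at level $t$, with separating set $S$. Increase $z_i$ by any positive amount. Then $S$ stays optimal at level $t$, and every optimal set now contains $i$. By Lemma 1(i), the new solution has $\bar x_i>t\ge\bar x_j$.

So, given the other data, at most one value of $z_i$ makes $(i,j)$ degenerate. Each value has probability at most $1/(2\sigma)$, and there are $2r$ ordered pairs. This proves (i). Without rounding, the same argument gives probability zero.

For (ii), take one of the squares, on which $|x^*-c|\le\sigma/8$ for some $c$. Divide it into four quarters. Let $i$ be the lower left pixel of the upper right quarter, and $j$ its right neighbour. Let $X$ be that quarter without $i$ and $j$. Consider the event that

- $\eta\ge3\sigma/4$ on $X$;
- $\eta\le-3\sigma/4$ on the upper left and lower right quarters;
- $z_i=z_j=t$ for some integer $t$ with $|t-c|\le\sigma/4$.

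Its probability is at least $8^{-3d^2}/(16\sigma)$. It forces $z-t\ge\sigma/4$ on $X$, and $z-t\le-\sigma/4$ on the other two quarters named above.

Let $S$ be optimal at level $t$, and suppose $U=X\setminus S\ne\emptyset$. Then
$$\operatorname{per}(S\cup X)-\operatorname{per}(S)\le\operatorname{per}(X)-\operatorname{per}(S\cap X)\le4d-\frac{4|S\cap X|}{d}\le\frac{12|U|}{d}.$$
For $\lambda<d\sigma/48$ this contradicts optimality. So $X\subseteq S$. In the same way, $S$ avoids the upper left and lower right quarters.

Only $i$ and $j$ remain to be decided. The choices $\emptyset$, $\{j\}$ and $\{i,j\}$ each cut three of their edges, and $\{i\}$ cuts five. The first three are therefore all optimal, and $(j,i)$ is degenerate. The squares are independent, and (ii) follows. □

## 5 Smooth images

Theorem 5(ii) forces a pattern regardless of its surroundings. Its probability becomes negligible once $\lambda/\sigma\gg\sqrt{\log N}$. This excludes the statistical choice $\lambda\asymp\sigma\log N$ of [6], and also every fixed $\alpha$.

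For larger weights we modify the data along a level line of $\bar x$ without moving that line, and count the modifications. Resampling arguments of this kind are used for geodesics in first passage percolation [1, 2]. Here the noise is bounded, so we must find pixels that can still be lowered.

Fix $\sigma\ge4$ with $2\sigma$ an integer. Then $\varepsilon=z-x^*$ has independent, bounded, centered components. Let $x^*_i=f(i/N)$ with $f\in C^1([0,1]^2)$, and assume:

**(H)** At some interior point $\xi$, the value $t=f(\xi)$ is an integer and neither partial derivative vanishes.

Throughout, $N$ is large and constants may depend on $f$ and $\sigma$. Put $\phi=z-t$, and fix an integer $M\ge\sigma$ with $|\phi|\le M$ for all possible data. "Optimal" refers to the level $t$. Let $S=\{\bar x>t\}$ and $T=G\setminus S$.

A *frame* is an ordered pair $(e_1,e_2)$ of perpendicular unit lattice vectors. Given a pixel $i$ and a frame, $(k,l)$ denotes the pixel $i+ke_1+le_2$. Words such as "left" and "below" refer to the frame.

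In the *main frame*, $f$ decreases at $\xi$ along $e_1$ and $e_2$, at rates $0<g_1\le g_2$. Put $\beta=g_1/20$. Choose $\delta>0$ so that the square of half-side $3\delta$ about $\xi$ is interior, and so that on it $|f-t|\le1/4$ and the partial derivatives are within $\beta$ of their values at $\xi$. Let $W_1\supset W_2\supset W_3$ be the pixel squares about $N\xi$ with half-sides $3\delta N$, $2\delta N$ and $\delta N$.

Put $F=\lfloor\sigma-3/4\rfloor$. On $W_1$, the values $\phi_i=0$ and $\phi_i=-F$ have the largest possible probability, $1/(2\sigma)$. A pixel is *high* if $\phi_i>-F$. On $W_1$, a pixel fails to be high with probability at most $5/(4\sigma)\le5/16$. Finally, put $K=3M+3$.

### 5.1 Accuracy of the restored image

By [6, Proposition 4], the columns of the pseudo-inverse of the incidence matrix of an $n\times n$ grid have norm $O(\sqrt{\log n})$. Hoeffding's inequality then gives $\kappa_n=O(\log n)$ with the following property. With probability tending to one as $n\to\infty$, on a given square of side $n$, $\varepsilon$ minus its average is the divergence of a flow bounded by $\kappa_n$, and the average is at most $n^{-1/2}$ in size. In that case
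$$|\varepsilon(U)|\le\kappa_n\operatorname{per}(U)+n^{-1/2}|U|$$
for all subsets $U$ of the square. We call a square with this last property *calm*.

The next lemma is the usual density argument for level sets, see [4]. Elementwise bounds for Gaussian noise are studied in [13].

**Lemma 6** *Let a calm square of side $n$ contain the $\ell_\infty$ ball of radius $\rho+1$ about a pixel $o$, with $\rho\ge1$ an integer. If $\lambda\ge2\kappa_n$, then*
$$|\bar x_o-x_o^*|\le C_f\,\rho/N+n^{-1/2}+144\lambda/\rho .$$

**Proof.** Let $U_k$ be the part of $\{\bar x\ge\bar x_o\}$ in the ball of radius $k$. Let $b_k$ be the number of edges joining $U_k$ to the rest of $\{\bar x\ge\bar x_o\}$. Then $b_k\le|U_{k+1}|-|U_k|$ and $b_k\le4(2k+1)$.

Put $\Delta=\bar x_o-\max x^*-n^{-1/2}$, the maximum being over the ball of radius $\rho$. Suppose $\Delta>0$. Summing (5) over $U_k$, for $k\le\rho$, gives
$$\lambda(\operatorname{per}(U_k)-2b_k)\le\tfrac\lambda2\operatorname{per}(U_k)-\Delta|U_k| .$$
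Hence $\Delta|U_k|+2\lambda\sqrt{|U_k|}\le2\lambda b_k$. In particular $|U_{k+1}|\ge|U_k|+\sqrt{|U_k|}$, so $\sqrt{|U_\rho|}\ge1+\rho/3$. The case $k=\rho$ now gives $\Delta\le144\lambda/\rho$. The opposite bound is symmetric. □

### 5.2 Modifying the data at a notch

A *notch* is a pixel $i\in T\cap W_1$, with a frame, such that $S$ contains $(-1,0)$, $(0,-1)$, and at least one of $(1,-1)$ and $(1,-2)$. Put
$$D=\{(0,0),(1,-1),(1,0)\}\setminus S .$$
The notch is *flat* if $\phi=0$ on $D$.

**Lemma 7** *If there is a flat notch, then $\mathcal S^0=\emptyset$.*

**Proof.** The pixel $(1,0)$ is not in $S$, since otherwise adding $i$ would decrease $E_t$. Add the pixels of $D$ to $S$ in the order listed. Each has at least two neighbours in the current set, so every set obtained is optimal. By Lemma 1, the pair $((0,0),(1,0))$ is degenerate. □

Given a notch and a set $H\subseteq T\setminus D$ of high pixels, define
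$$\phi'=0\ \text{ on }D,\qquad\phi'=-F\ \text{ on }H,\qquad\phi'=\phi\ \text{ elsewhere}.$$
Consider the following condition.

**(★)** Every $S'\supseteq S$ that is optimal for $\phi'$ has one of two properties:

- (a) $|S'\cap H|\ge3M$.
- (b) There is a set $U$ with $S'\cap D\subseteq U\subseteq S'$, such that $\phi'\le0$ on $U$ and $\operatorname{per}(S'\setminus U)\le\operatorname{per}(S')$.

**Lemma 8** *Under (★), $S$ is also the smallest optimal set for $\phi'$.*

**Proof.** Let $E$ and $E'$ be the energies for $\phi$ and $\phi'$. They agree on subsets of $S$. By submodularity, the union of $S$ with any minimizer of $E'$ is again a minimizer. Call it $S'$.

The data rise by at most $3M$ in total on $D$, and fall by at least $1$ at each pixel of $H$. In case (a), $E'(S')\ge E(S')$. In case (b), $E'(S')\ge E'(S'\setminus U)\ge E(S'\setminus U)$. Either way $E'(S')\ge E(S)=E'(S)$, so $S$ is optimal for $\phi'$. Its proper subsets still have larger energy. □

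Call a notch in $W_2$ *operable* if there is a set $H$ such that:

- $H$ has at most $\log^{4/5}N$ pixels, all within distance $\frac13\log^2N$ of the notch;
- (★) holds for $\phi$, and also for all other data bounded by $M$ that agree with $\phi$ within that distance and for which $S$ is optimal.

Call $S$ *rich* if it has at least $N^{1/30}$ operable notches at mutual distances at least $\log^2N$. These can be flattened one after another without changing $S$.

### 5.3 Moderate weights

**Lemma 9** *With probability tending to one, $S$ is rich for all $\lambda\in[\log^{1/3}N,\log^4N]$.*

**Proof.** Put $L=\lceil\log^{10}N\rceil$, $\rho=\lceil\log^{21}N\rceil$ and $\ell=\lceil\log^{1/7}N\rceil$.

*Straight pieces.* Let $I\subseteq T$ and $I'\subseteq S$ be parallel segments lying side by side. Adding $I$ to $S$, or removing $I'$, raises the perimeter by at most $2$. So $\phi(I)-\phi(I')\le4\lambda$.

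For fixed adjacent segments of length $\lceil\log^8N\rceil$, this difference has mean $o(1)$. By the central limit theorem, it exceeds $4\log^4N$ with probability bounded below. A pair of segments of length $L$ contains about $\log^2N$ independent such pairs. By a union bound, we may assume that the boundary of $S$ has no straight piece of length $L$ in $W_1$, for any $\lambda$ in the range.

*Clean crossings.* Choose a fixed rectangle in $W_3$ such that $f-t$ is positive on one horizontal side and negative on the other. Tile it, up to rounding, by boxes of side $\rho$. A box is *clean* if the concentric square of side $11\rho$ is calm, and every self-avoiding path of $\ell$ pixels starting in that square has at least $K$ high pixels.

The second requirement fails with probability at most $O(\rho^2)\,3^\ell\ell^K(5/16)^{\ell-K}=o(1)$. So a box is unclean with probability at most some $\epsilon_N\to0$, and these events have a bounded range of dependence.

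There are at most $N^28^n$ self-avoiding chains of $n$ boxes, diagonal steps allowed. The probability that at least half of a given chain is unclean is at most $2^n\epsilon_N^{cn}$. We may therefore assume that every such chain joining the vertical sides has at least $cN/\rho$ clean boxes. By Menger's theorem and planar duality, there are at least $cN/\rho$ disjoint paths of clean boxes joining the horizontal sides.

*A notch on each crossing.* By Lemma 6, $\bar x-x^*=o(1)$ within distance $3\rho$ of the center of a clean box. So each crossing starts at distance at least $\rho$ from $T$ and ends in $T$. It contains a pixel $o$ whose Euclidean distance to $T$ lies in $[\rho,\rho+1)$.

Let $i\in T$ be nearest to $o$. Choose the frame so that $i-o=k_1e_1+k_2e_2$ with $0\le k_1\le k_2$. All pixels closer to $o$ than $i$ lie in $S$.

If $k_1\ge1$, these include $(-1,0)$, $(0,-1)$ and $(1,-2)$, so $i$ is a notch. If $k_1=0$, they include $(k,-1)$ for $|k|\le\sqrt\rho$. Moving left from $i$, we then meet $S$ within $L$ steps, and the last pixel of $T$ on the way is a notch. The crossings thus give $N^{1-o(1)}$ notches at mutual distances at least $\rho$.

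*Operability.* Let $\mathcal Q$ be the $\ell_\infty$ ball of radius $\ell+1$ about such a notch. Let $H$ consist of the high pixels of $\mathcal Q\setminus(S\cup D)$. Given $S'\supseteq S$, let $U$ be the union of the components of $S'\setminus S$ that meet $D$.

If $U\not\subseteq\mathcal Q$, then $U$ contains a path of $\ell$ pixels starting in $D$. This path lies in $\mathcal Q$ and has at least $K-3$ pixels of $H$, so (a) holds.

If $U\subseteq\mathcal Q$, then $\phi'\le0$ on $U$, and
$$\operatorname{per}(S')-\operatorname{per}(S'\setminus U)=\operatorname{per}(S\cup U)-\operatorname{per}(S).$$
The right side is nonnegative, because $S$ is optimal and $\lambda>M|\mathcal Q|$. So (b) holds. □

### 5.4 Large weights

For larger $\lambda$ we no longer exclude long straight pieces, so we must operate on notches with atypical surroundings. In exchange, optimal sets are more rigid. A *lower set* of a rectangle is a subset closed under moving left or down.

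**Lemma 10** *Let $\mathcal R$ be a rectangle that avoids the border of $G$. Consider sets containing its left column and its bottom row.*

*(i) Two such sets have the same perimeter if both are lower sets in $\mathcal R$, and they agree outside $\mathcal R$ and on its top row and right column.*

*(ii) If $2\lambda>M|\mathcal R|$, any such set that is optimal for data bounded by $M$ is a lower set in $\mathcal R$.*

**Proof.** Count the cut edges along each column of $\mathcal R$, extended by one pixel at the top. Do the same for the rows, extended to the right. For a lower set, each count depends only on the last two pixels. This gives (i).

For (ii), replace the part of the set in $\mathcal R$ by the smallest lower set containing it. If the extra pixel of a column is outside the set, the new count is $1$. If it is inside, the new count is $0$ when the column becomes full, and $2$ otherwise. In each case the count does not increase. It drops by at least $2$ if the column had a missing pixel below a present one. The same holds for rows. So, unless the set was already a lower set, the energy changes by at most $-2\lambda+M|\mathcal R|<0$. □

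**Lemma 11** *There is $\alpha_0=\alpha_0(f)$ such that, with probability tending to one, $S$ is rich for all $\lambda\in[\log^4N,N/\alpha_0]$.*

**Proof.** We use the main frame and assume that $G$ is calm. Put $\Gamma=\lceil2g_2/g_1\rceil$. About a pixel $i$, let $\mathcal R_k=[-\Gamma k,k]^2$.

*Finding a notch.* Let $j\in\{1,2\}$ and $\epsilon\le\beta\delta/4$. Suppose that $x^*\le t+\epsilon$ on $T\cap W_j$, and that $o\in T\cap W_{j+1}$ has $x_o^*\ge t-\epsilon$. Let $i$ maximize
$$\psi(i)=x_i^*-\beta\|i-o\|_1/N$$
over $T\cap W_j$. Then $x_i^*\ge x_o^*$ and $\|i-o\|_1\le2\epsilon N/\beta$.

A step along $e_l$ decreases $N\psi$ by an amount between $0.9g_l$ and $1.1g_l$. So $\psi>\psi(i)$ at $(-1,0)$, $(0,-1)$ and $(1,-2)$. The same is true on the left column and the bottom row of $\mathcal R_k$, for $1\le k=o(N)$. All these pixels lie in $S$. Thus $i$ is a notch, and Lemma 10 applies in $\mathcal R_k$ to $S$ and to its supersets.

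*Locating the level line.* We claim that, for some $\epsilon$ of order $N^{-1/20}$,

$$x^*\le t+\epsilon\ \text{ on }T\cap W_2,\qquad x^*\ge t-\epsilon\ \text{ on }S\cap W_2 .\tag{11}$$

If $\alpha_0$ is large, Lemma 6 with $\rho=\lceil\sqrt{\lambda N}\rceil$ gives $|\bar x-x^*|\le C\sqrt{\lambda/N}\le\beta\delta/4$ on $W_1$. This proves (11) for $\lambda\le N^{9/10}$.

For larger $\lambda$, take $o\in T\cap W_2$ with $x_o^*\ge t$. Construct $i$ as above with $j=1$, and put $k=\lceil N^{2/5}\rceil$. By Lemma 10(ii), $S$ is a lower set in $\mathcal R_k$.

Let $U$ be $T\cap\mathcal R_k$ without the top row and the right column. It contains $[0,k-1]^2$ and has perimeter $O(k)$. By Lemma 10(i), adding $U$ to $S$ leaves the perimeter unchanged, so $\phi(U)\le0$. Since $G$ is calm,
$$x_o^*-t\le x_i^*-t\le O(k/N)+O(\kappa_N/k)+N^{-1/2}=O(N^{-1/3}).$$
Exchanging the roles of $S$ and $T$ completes the proof of (11).

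Every column within $cN$ of $N\xi$ contains a pixel $o\in W_3$ with $t-2\epsilon\le x_o^*<t-\epsilon$. By (11), $o\in T$. Use columns spaced $N^{24/25}$ apart, and repeat the construction with $j=2$ and $2\epsilon$ in place of $\epsilon$. We obtain at least $cN^{1/25}$ well separated notches.

*Choice of $H$.* Put $\ell=\lceil\log^{3/2}N\rceil$. For a pixel $d$, let $Y_d$ be the set of pixels $o\ge d$ such that the rectangle $[d,o]$ has at most $K$ high pixels. This is a Young diagram with corner $d$.

A diagram with $n$ pixels is a union of at most $\sqrt{2n}$ rectangles based at its corner. So a subdiagram of $Y_d$ with $n$ pixels has at most $K\sqrt{2n}$ high pixels. There are $e^{O(\sqrt\ell)}$ diagrams with $\ell$ pixels and a given corner. Each of them, if it lies in $W_1$, has so few high pixels with probability at most $e^{-c\ell}$. By a union bound, we may assume $|Y_d|<\ell$ for all $d\in W_2$.

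At one of our notches, let $H$ consist of the high pixels of $\bigcup_{d\in D}Y_d$ outside $D$. Then $|H|=O(\log^{3/4}N)$. Put $\mathcal R=\mathcal R_{\ell+1}$. Its area is $O(\log^3N)$, so Lemma 10(ii) applies. In particular $S$ is a lower set in $\mathcal R$, and $H\subseteq T$.

*Operability.* Let $S'\supseteq S$ be optimal for $\phi'$. It is a lower set in $\mathcal R$.

Suppose that, for some $d\in D$, there is $o\in S'\cap\mathcal R$ with $o\ge d$ and $o\notin Y_d$. Take a minimal such $o$. The rectangle $[d,o]$ lies in $S'$ and has more than $K$ high pixels. Apart from $o$, it lies in $Y_d$. So $|S'\cap H|\ge K-3$, which is (a).

Otherwise, let $U$ be the set of $o\in S'\cap\mathcal R$ with $o\ge d$ for some $d\in D$. Then $U\subseteq\bigcup_{d\in D}Y_d$. Hence $\phi'\le0$ on $U$, and $U$ avoids the four sides of $\mathcal R$. The set $S'\setminus U$ is again a lower set in $\mathcal R$, and Lemma 10(i) gives (b). □

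### 5.5 The main result

**Theorem 12** *Let $f\in C^1([0,1]^2)$ satisfy (H). Let $z$ be given by (3), with $x_i^*=f(i/N)$ and a fixed $\sigma\ge4$ such that $2\sigma$ is an integer. There is $\alpha_0=\alpha_0(f)$ such that, with probability tending to one as $N\to\infty$, the following holds for all $\alpha\ge\alpha_0$ simultaneously:*

*(i) Problem (2) has no strictly complementary solution.*

*(ii) For every $\nu\in(0,0.1]$ and every start in $\mathcal N_\nu^b$, (PCIP) has $\liminf\mu_{k+1}/\mu_k\ge\nu^2/4$. With the longest step, this ratio tends to $q(\nu)$.*

*(iii) If $\mu_k\to0$, the computed images satisfy $\liminf\|x^k-\bar x\|/\sqrt{\mu_k}>0$.*

**Proof.** For $\lambda\le\log^{1/3}N$, (i) follows from Theorem 5(ii), with $d$ of order $\log^{1/3}N$.

For the remaining weights, let $\Omega$ be the intersection of the events in Lemmas 9 and 11. Fix $\lambda$, and let $\mathcal B_\lambda$ be the set of data in $\Omega$ for which $S$ has no flat notch. Put $n=\lceil N^{1/30}\rceil$ and $l=150$.

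For each $z\in\mathcal B_\lambda$, fix $n$ separated operable notches and their sets $H$. Choose any $l$ of them and flatten them in turn. By Lemma 8, the resulting data $z'$ have the same set $S$. Also $\mathbb P(z')\ge\mathbb P(z)$, because all new values have maximal probability.

We bound the number of ways in which a given $z'$ can arise. First, $z'$ determines $S$. Next, new zeros of $\phi$ occur only in the modified sets $D$, and $z$ had no flat notch. So the set $D$ of every flat notch of $z'$ meets one of them. This leaves at most $72l$ candidates for the chosen notches. Finally, the sets $H$ and the old values can be specified in
$$\exp\big(O(\log^{4/5}N\,\log\log N)\big)=N^{o(1)}$$
ways. Summing over $z$ and over the choices gives
$$\binom nl\,\mathbb P(\mathcal B_\lambda)\le N^{o(1)} .$$
Hence $\mathbb P(\mathcal B_\lambda)\le N^{-5+o(1)}$, uniformly in $\lambda$.

Two values of $E_t$ can change order only when $\lambda$ is a fraction with numerator at most $Mm$ and denominator at most $r$. These fractions divide the range of $\lambda$ into $O(N^4)$ points and intervals. On each of them, $S$ is the same function of the data. A union bound over one representative of each shows that, with probability tending to one, there is a flat notch for every $\lambda$. Lemma 7 gives (i).

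Part (ii) is Theorem 4.

For (iii), take a degenerate pair, with its edge oriented so that $p_{ij}=1$ for every multiplier. The index of $u_{ij}$ belongs to $J$, so $u_{ij}$ has exact order $\sqrt\mu$ by Lemma 2(ii). The slack of $v_{ij}$ tends to $2$, so $v_{ij}=O(\mu)$. Since $Ax-u+v=O(\mu)$, the difference $x_i^k-x_j^k$ has exact order $\sqrt{\mu_k}$, while $\bar x_i=\bar x_j$. □

Some lower bound on $\alpha$ is necessary. Summing along rows and then along columns writes $z$ minus its average as the divergence of a flow of size $O(N)$. For $\alpha$ below a constant, $\bar x$ is therefore constant and (5) has a multiplier with $\|p\|_\infty<1$.

## 6 Concluding remarks

The strict complementarity hypothesis of [10] holds almost surely for real-valued noise. After rounding, it fails on the smooth images of Theorem 12, and no choice of $\alpha\ge\alpha_0$ repairs it. With the longest step, (PCIP) then needs asymptotically more than $2.4$ iterations for each decimal digit of $\mu$.

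Theorem 12 is asymptotic in $N$ and gives no useful estimate at a particular resolution. Blocky images are covered only in the range of Theorem 5. For the backtracking rule of [10] we have only the bound of Theorem 4(i). Methods that follow the path in the variable $\sqrt\mu$, such as those of [11], do not need strict complementarity. Our results show that digital images are a natural class of problems on which this distinction matters.
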